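# Continual Learning of Nonlinear Independent Representations Costs Exactly One Bit of Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) becomes identifiable once the sources are observed under enough distributions. When the distributions arrive one at a time, one would like to reach the identifiable solution by refining a model without ever raising its loss on earlier data. We prove that this is impossible in general, and we determine the exact worst-case cost. Any continuously updated autoencoder with factorized priors and a shared encoder can be forced to lose arbitrarily close to one bit per observation on a past distribution before it identifies the sources. This holds for every latent dimension, with unlimited capacity, memory, data and computation. Conversely, for every ε > 0, a temporary loss of 1 + ε bits lets a smooth normalizing flow match joint training on every stream, whatever the number of sources or distributions. Some forgetting is already necessary with only 2n + 1 Gaussian-mixture distributions of n sources. The cost becomes unbounded for a compact family of flows, and it vanishes if the encoder has the domain label and spare latent coordinates.

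## 1 Introduction

Causal representation learning seeks the variables that generated the data. Its basic case is nonlinear ICA, where these variables are independent. A single distribution does not determine them [2], but $2n+1$ sufficiently different distributions, or *domains*, determine $n$ sources up to component-wise transformations [3, 5].

Such guarantees assume that all domains are available together. Sun et al. [1] asked whether they survive when domains arrive sequentially. Each new domain shrinks the set of models that fit the data. They therefore proposed to fit the current domain while using gradient constraints to keep the loss on earlier domains from increasing. Their experiments come close to joint training.

This proposal needs more than identifiability theory provides. The true solution lies in the set of models that fit the past, but the learner must also be able to reach it from inside that set. **Can identifiable representations be learned without forgetting, and if not, how much forgetting is required?**

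We show that the answer is one bit. To see why, suppose that one factor varies in one region of the data, and then one factor varies in another region. Only later domains reveal whether these are the same source. The learner has to assign both factors to latent coordinates before it knows. If it guesses wrongly, it must move a factor from one coordinate to another. Halfway through the cheapest move, each of the two coordinates carries the factor half of the time. Independent coordinates cannot agree on whose turn it is, and this costs one bit.

Our main result makes this picture exact. Theorem 1 shows that no architecture with a shared encoder has a cheaper move. Theorem 2 shows that any two solutions of any nonlinear ICA problem can be joined at this cost, up to a sign flip. Theorem 3 exhibits the obstruction with just $2n+1$ everywhere positive domains. It also gives a conservation law: when likelihood ratios are bounded, a learner that does not forget can never redistribute a past change among its coordinates.

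## 2 Related Work

**Causal representation learning.** Identifiability from auxiliary variables was established in [3, 4] and extended to partly invariant sources in [5]. Sun et al. [1] introduced the continual problem and related the level of identifiability to the number of domains. MoRe [6] identifies modules from temporal dependence and preserves them by freezing old components and adding stage-specific encoders. These identifiability results describe the models that fit the data. We study the paths between such models.

**Continual learning.** Gradient Episodic Memory (GEM) [7], which is used in [1], aims never to increase a past loss. Temporary forgetting is nevertheless widely observed and is called the stability gap [8]. Hess et al. [9] raise the possibility that no low-loss path to the joint solution exists. They consider it unlikely in view of empirical mode connectivity [10], and sufficiently wide supervised networks do have connected sublevel sets [11]. We show that this possibility occurs in nonlinear ICA at every capacity.

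Known lower bounds for continual learning concern memory or computation [12, 13], or learners that commit to task heads [14]. Like [14], we force a commitment before revealing the truth, but our learner may revise every parameter. Topological obstructions to training autoencoders are known when the latent space has nontrivial topology [15]. Our latent space is Euclidean, and the obstruction comes from independence. To our knowledge, no earlier work bounds the forgetting needed by a continuously updated nonlinear ICA model.

## 3 Forgetting in Nonlinear ICA with Sequentially Arriving Distributions

Section 3.1 defines streams, learners and forgetting. Section 3.2 states the lower and upper bounds. Section 3.3 turns the upper bound into a learner. Entropies and divergences are in bits, and $[n]=\{1,\dots,n\}$.

### 3.1 Problem Setting

**Data.** Let $n\ge2$. A *stream* is a sequence of distributions
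$$P_u=g_\#(p_{u,1}\otimes\cdots\otimes p_{u,n}),\qquad u=1,\dots,T,$$
where $g$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$ and the $p_{u,i}$ are $C^\infty$ densities. Thus $x=g(z)$, and the sources $z_i$ are independent in each domain. A *solution* is a $C^\infty$ diffeomorphism $f$ of $\mathbb R^n$ such that every $f_\#P_u$ is a product measure.

A stream is *sufficient* if it contains domains $u_0,\dots,u_{2n}$ with everywhere positive densities such that, at every $z$, the $2n$ vectors
$$\Big(\partial_{z_i}^2\log\frac{p_{u_k,i}}{p_{u_0,i}},\ \ \partial_{z_i}\log\frac{p_{u_k,i}}{p_{u_0,i}}\Big)_{i\in[n]},\qquad k=1,\dots,2n,$$
are linearly independent. Joint training succeeds on such streams.

**Lemma 1** ([3, 5]; Lemma 1 of [1]). *On a sufficient stream, every solution satisfies $f_{\sigma(i)}(g(z))=h_i(z_i)$ for a permutation $\sigma$ and invertible functions $h_i$.*

We omit the invariant sources of [1] to lighten the notation. They can be appended to our hard streams without affecting the proofs, and Theorem 2 assumes nothing about which sources change.

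**Models.** A *model* $\mathcal M$ of latent dimension $d$ consists of an encoder $q(d\hat z\mid x)$, a decoder $r(dx\mid\hat z)$, and a prior $\pi_u=\pi_{u,1}\otimes\cdots\otimes\pi_{u,d}$ on $\mathbb R^d$ for each domain. The encoder and decoder are arbitrary Markov kernels. As in [1], they are shared across domains. The *loss* on domain $u$ is
$$\mathcal L_u(\mathcal M)=\mathrm{KL}\big(P_u(dx)\,q(d\hat z\mid x)\ \big\|\ \pi_u(d\hat z)\,r(dx\mid\hat z)\big).\tag{1}$$
When densities exist, this is the negative evidence lower bound (ELBO) minus the entropy of $P_u$.

A *flow* is a model that encodes with a diffeomorphism $f$ and decodes with $f^{-1}$. Its loss is $\mathrm{KL}(f_\#P_u\|\pi_u)$. With the best prior, this equals the total correlation $\mathrm{TC}(f_\#P_u)$, the divergence of $f_\#P_u$ from the product of its marginals.

**Definition 1 (Learner).** A learner produces models $\mathcal M_t$, $t\in[1,T]$, of some finite latent dimension. Domain $u$ is completed at time $u$. We require that:

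1. The path up to time $u$ depends only on $P_1,\dots,P_u$ and a random seed.
2. Each prior $t\mapsto\pi^t_{u,j}$ is continuous in total variation on $[u,T]$.

The second condition holds whenever the prior densities depend continuously on parameters that move continuously. For discrete updates, one interpolates the parameters. The encoder and decoder may even jump, and the learner may remember all past distributions exactly.

**Definition 2 (Forgetting and identification).** The *forgetting* of a run is
$$\mathsf F=\max_u\ \sup_{t\ge u}\ \mathcal L_u(\mathcal M_t).$$
The run *identifies the sources* if its final encoder satisfies $\hat z_{\sigma(i)}=h_i(z_i)$ almost surely in every domain, for some injection $\sigma:[n]\to[d]$ and injective Borel functions $h_i$.

The ideal of [1], fitting each domain on arrival and never increasing its loss, is $\mathsf F=0$.

### 3.2 The Cost of Component-wise Identifiability

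#### 3.2.1 One Bit Is Necessary

**Theorem 1.** *For every $n\ge2$ and $\varepsilon\in(0,1)$ there is a finite family of sufficient streams with the following property. For every learner, of any latent dimension, some stream in the family gives*
$$\Pr\big(\text{the run identifies the sources and }\mathsf F\le1-\varepsilon\big)\le\varepsilon.$$

The proof is in Appendices A1.1 and A1.2. We construct a group of domains whose variation can be neither copied into two independent coordinates nor divided between them. In every model with loss at most $1-\varepsilon$, exactly one coordinate owns this variation, and the owner cannot change along a continuous path.

**Remark 1.** The theorem is robust in two ways, both verified in Appendix A1.2.

- Continuity of the priors can be replaced by weak continuity of $t\mapsto q_t(\cdot\mid x)$ for each $x$.
- The early domains in the construction have compact support. If the learner sees at most $m$ samples per domain, for any fixed $m$, all densities can be taken everywhere positive.

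#### 3.2.2 One Bit Is Sufficient

One might expect the cost to grow with the number of sources or domains. It does not. Paths of diffeomorphisms below are continuous for $C^\infty$ convergence on compact sets.

**Theorem 2.** *Let $f^0,f^1$ be orientation-preserving solutions of an arbitrary stream, and let $\varepsilon>0$. There is a path of diffeomorphisms $f^s$ from $f^0$ to $f^1$ such that*
$$\mathrm{TC}(f^s_\#P_u)\le1+\varepsilon\qquad\text{for all }s\in[0,1]\text{ and all }u.$$

The proof is in Appendix A1.3. We fold the sources, one at a time, into the digits of the first coordinate. Each folding step temporarily costs at most one bit. Once everything is folded, the unmixing function can be changed almost for free. We then unfold.

#### 3.2.3 Forgetting with $2n+1$ Positive Distributions

The sharp constant uses long streams. The obstruction itself appears after two domains.

**Theorem 3.**

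*(a) There is an absolute constant $c>0$ such that, for every $n\ge2$, there are two sufficient streams of exactly $2n+1$ domains, with finite Gaussian mixtures as source densities, with the following property. Every learner has, on one of them, probability at most $1/2$ of identifying the sources with $\mathsf F\le c$.*

*(b) In any stream, let two completed domains satisfy $R^{-1}P_u\le P_v\le RP_u$ for some finite $R$. On every time interval where $\mathcal L_u=\mathcal L_v=0$, and for every coordinate $j$, the law of $d\pi_{v,j}/d\pi_{u,j}$ under $\pi_{u,j}$ is constant.*

The proof is in Appendix A1.4. It tracks the complex zeros of the Hellinger transform of two domains. Each zero belongs to a latent coordinate and cannot pass to another while the loss is small.

Part (b) applies to every stream with such a pair of domains. Suppose that two sources changed between $u$ and $v$, and that the learner fitted both domains exactly with a single changing coordinate. Its other coordinates then remain invariant between $u$ and $v$ for as long as it does not forget. No amount of later data lets it identify the sources with $\mathsf F=0$.

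### 3.3 Method

Theorem 2 yields a learner. When domain $u$ arrives, choose an orientation-preserving solution $f_u$ of $P_1,\dots,P_u$. One exists, namely $g^{-1}$ with one sign flipped if necessary. Both $f_{u-1}$ and $f_u$ solve $P_1,\dots,P_{u-1}$, so move between them along the path given by Theorem 2 for those domains. As priors, use the marginals of the encoded data. These are continuous in total variation by Scheffé's lemma.

At each integer time, this learner has zero loss on all completed domains. It has $\mathsf F\le1+\varepsilon$, and by Lemma 1 it identifies the sources of every sufficient stream. Together with Theorem 1, this gives the exact cost.

**Corollary 1.** *For every $n\ge2$,*
$$\inf\{B:\ \text{some learner identifies the sources of every sufficient stream with }\mathsf F\le B\}=1.$$

## 4 Effect of the Architecture

The following two results are proved in Appendix A1.5.

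**Bounded capacity.** The path in Theorem 2 uses highly folded flows. A fixed smooth architecture with a compact set of weights has no finite budget.

**Proposition 1.** *Let $\mathcal F$ be a set of diffeomorphisms that is compact for $C^1$ convergence on compact sets. For learners whose flow moves continuously in $\mathcal F$, Theorem 1 holds with $1-\varepsilon$ replaced by any finite $B$. The streams have $2n+2+\lceil\log_2(1/\varepsilon)\rceil$ domains, and their mixing functions do not depend on $\mathcal F$ or $B$.*

In particular, $\mathcal F$ may contain all the true unmixing functions.

**Domain-aware encoders.** Suppose instead that the encoder in (1) may depend on $u$, as in [4].

**Proposition 2.** *With domain-aware encoders and $d=2n$, some learner identifies the sources of every sufficient stream with $\mathsf F=0$.*

The worst-case costs are therefore as follows.

| Model class | Forgetting needed for identifiability |
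|---|---|
| Compact family of flows | Unbounded |
| All smooth flows | 1 bit |
| All shared encoders and decoders, any $d\ge n$ | 1 bit |
| Domain-aware encoders, $d=2n$ | 0 |

## 5 Conclusion

A continual learner with a shared encoder can match the identifiability of joint training, but in general it must get worse on old data along the way. The necessary and sufficient allowance is one bit per observation. A constraint of the GEM type should therefore leave slack on past losses. Extra memory or width cannot replace this slack.

**Limitation.** The bounds are worst-case, so they do not conflict with the good average performance reported in [1]. They do not restrict a learner that abruptly replaces its model with a separately trained one. The streams in Theorem 1 are very long, and we have not optimized the constant in Theorem 3. The learner of Section 3.3 uses exact distributions and is not claimed to be efficient.

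**Future work.** It remains to find the exact cost for a prescribed number of domains, and to treat causally dependent latent variables.

# Appendix

## A1 Proofs

Section A1.1 proves the ownership lemma, and Section A1.2 deduces Theorem 1. Sections A1.3 and A1.4 prove Theorems 2 and 3. Section A1.5 proves the propositions.

### A1.1 A group of domains owned by one coordinate

Let $k$ be a large prime, $V=\mathbb F_k^{14}$ and $N=|V|=k^{14}$. Choose disjoint intervals $J_c\subset(-1,1)$ for $c\in V$, smooth densities $\beta_c$ supported in $J_c$, and a smooth density $\beta$ supported in $(-1,1)$. Put $G_c=\beta_c\otimes\beta^{\otimes(n-1)}$, and write $\mathrm{cell}(x)=c$ when $x_1\in J_c$.

The *line family* consists of the $N^2$ product distributions
$$P_u=\frac1k\sum_{i\in\mathbb F_k}G_{c_i(u)},\qquad c_i(u)=u'+iu'',\qquad u=(u',u'')\in V^2.$$
For uniform $u$, the points $c_i(u)$ are uniform on $V$ and pairwise independent.

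Consider a model and a set $S\subseteq[d]$. Let $\pi_{u,S}=\bigotimes_{j\in S}\pi_{u,j}$ and $\bar\pi_S=\mathbb E_u\pi_{u,S}$. Choose versions $\rho_S(u,\cdot)=d\pi_{u,S}/d\bar\pi_S$ with $\mathbb E_u\rho_S(u,y)=1$ for all $y$. Define
$$W(S)=\mathbb E_u\int\big(\rho_S(u,y)-k^3\big)_+\,\bar\pi_S(dy)=\mathbb E_u\sup_\varphi\int\varphi\,d\big(\pi_{u,S}-k^3\bar\pi_S\big),\tag{2}$$
where $\varphi$ ranges over continuous functions with values in $[0,1]$. Thus $W(S)$ depends only on the priors and is lower semicontinuous under their weak convergence. Also, $W(\emptyset)=0$.

**Lemma 2.** *For every $\varepsilon>0$, the following holds for all sufficiently large primes $k$, uniformly in $n$ and $d$. If a model has $\mathbb E_u\mathcal L_u\le1-\varepsilon$ on the line family, then:*

*(i) Exactly one coordinate $j$, called the owner, has $W(\{j\})>1/2$.*

*(ii) If a Borel function of $\hat z_j$ equals $\mathrm{cell}(x)$ with probability at least $2/3$ in each domain, then $j$ is the owner.*

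*Proof.* Partition $[d]$ into three possibly empty blocks $S_1,S_2,S_3$. Write $Z=(Z_1,Z_2,Z_3)$ for the latent vector and $\rho_j=\rho_{S_j}$. The main task is to prove:
$$\text{exactly one block has }W(S_j)>1/2.\tag{3}$$

We compare two probability laws. In both, $U$ is uniform on $V^2$.

- Under $\mathbb Q$, draw an independent uniform $I\in\mathbb F_k$ and set $C=c_I(U)$. Then draw $X\sim G_C$ and $Z\sim q(\cdot\mid X)$. Note that $(X,Z)$ is independent of $(U,I)$ given $C$.
- Under $\mathbb P$, draw $Z\sim\pi_U$ and then $X\sim r(\cdot\mid Z)$.

The divergence between the two laws of $(U,X,Z)$ is $D=\mathbb E_u\mathcal L_u<1$. For every event $E$ determined by $(U,X,Z)$, data processing gives
$$\mathbb Q(E)\,\log_2\frac1{\mathbb P(E)}\le D+1\le2.\tag{4}$$
Put $\tau=1/\log_2k$. All implied constants below are absolute.

Under either law, draw bits $B_1,B_2,B_3$, independently given $(U,Z)$, with means $\big(1-k^3/\rho_j(U,Z_j)\big)_+$. Under $\mathbb P$ they are independent given $U$, and $\mathbb P(B_j=1)=W(S_j)$.

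*Step 1: some block is informative.* Let $E$ be the event that $\mathrm{cell}(X)\in\{c_i(U)\}_i$ and $\rho_j(U,Z_j)\le k^4$ for all $j$. Let $\mathbb P_0$ be defined like $\mathbb P$, but with $Z\sim\bar\pi_{S_1}\otimes\bar\pi_{S_2}\otimes\bar\pi_{S_3}$. Then $d\mathbb P/d\mathbb P_0=\rho_1\rho_2\rho_3$, and $X$ is independent of $U$ under $\mathbb P_0$. Hence
$$\mathbb P(E)\le k^{12}\cdot k/N=1/k.$$
By (4), $\mathbb Q(E)\le2\tau$. The cell condition always holds under $\mathbb Q$, so outside $E$ some $\rho_j$ exceeds $k^4$. Therefore
$$\mathbb Q\big(B=(0,0,0)\big)\le2\tau+1/k.\tag{5}$$

*Step 2: an informative block gives a short list containing $C$.* Define
$$\Lambda_j(y)=\big\{c\in V:\ \mathbb Q\big(\rho_j(U,y)>k^3\mid C=c\big)\ge1/k\big\}.$$
For fixed $y$, Markov's inequality gives $\mathbb Q(\rho_j(U,y)>k^3)\le k^{-3}$. Since $C$ is uniform, $|\Lambda_j(y)|\le N/k^2$.

When proving (ii), we take $S_1$ to be the given coordinate and add the value of the given function to $\Lambda_1(y)$. In all cases $|\Lambda_j(y)|\le2N/k^2$.

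Let $A_j=\mathbf 1\{C\in\Lambda_j(Z_j)\}$. Since $U$ and $Z$ are independent given $C$,
$$\mathbb Q(B_j=1,\ A_j=0)\le1/k.\tag{6}$$

*Step 3: two lists rarely both contain $C$.* Let $Y_j=\{i:c_i(U)\in\Lambda_j(Z_j)\}$, a function of $(U,Z_j)$. Under $\mathbb Q$, given $(I,C,Z)$, each $c_i(U)$ with $i\ne I$ is uniform. Thus $\mathbb Q(Y_j\not\subseteq\{I\})\le2/k$.

Fix $j\ne l$. Call $i$ *heavy* for $u$ if $\mathbb P(Y_j=\{i\}\mid U=u)>k^{-1/2}$. At most $\sqrt k$ indices are heavy, so $\mathbb Q(I\text{ is heavy for }U)\le k^{-1/2}$.

Let $E'$ be the event that $Y_j=Y_l=\{i\}$ for some $i$ that is not heavy for $U$. Under $\mathbb P$, the sets $Y_j$ and $Y_l$ are independent given $U$, so $\mathbb P(E')\le k^{-1/2}$. By (4), $\mathbb Q(E')\le4\tau$. Since $A_j=1$ implies $I\in Y_j$,
$$\mathbb Q(A_j=A_l=1)\le4\tau+k^{-1/2}+4/k.\tag{7}$$

By (5)–(7), with $\mathbb Q$-probability $1-O(\tau)$, the vectors $A$ and $B$ agree and equal one of the unit vectors $e_1,e_2,e_3$.

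*Step 4: the informative block is almost independent of the domain.* Put $A'=A$ if $A$ is a unit vector, and $A'=e_1$ otherwise. Let $w$ be the law of $A'$, with $w_j=\mathbb Q(A'=e_j)$. Since $A'$ is a function of $(C,Z)$,
$$\mathbb Q(A'=e_j\mid U=u)=\frac1k\sum_i\mathbb Q\big(A'=e_j\mid C=c_i(u)\big).$$
By pairwise independence, this has mean $w_j$ and variance at most $1/k$. Hence the $\mathbb Q$-law of $(U,B)$ is within $O(\tau)$ of $\mathrm{unif}\otimes w$ in total variation.

*Step 5: reduction to three coins.* Flip each bit of $B$ independently with probability $\tau$, obtaining $B'$. The $\mathbb Q$-law of $(U,B')$ is still within $O(\tau)$ of $\mathrm{unif}\otimes w$. Under $\mathbb P$, given $U=u$, the vector $B'$ has a product Bernoulli law $\mathrm{Ber}_{a(u)}$ with $a(u)\in[\tau,1-\tau]^3$. Its averaged parameters are
$$\bar a_j=\mathbb E_ua_j(u)=\tau+(1-2\tau)W(S_j).$$
In particular, $\bar a_j>1/2$ if and only if $W(S_j)>1/2$.

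Data processing and $H(B'\mid U)\le H(B')$ give
$$D\ge\mathbb E_{\mathbb Q}\big[-\log_2\mathrm{Ber}_{a(U)}(B')\big]-H_{\mathbb Q}(B').$$
The integrand lies in $[0,3\log_2(1/\tau)]$, and $B'$ takes eight values. Replacing the law of $(U,B')$ by $\mathrm{unif}\otimes w$ therefore changes the right side by $O(\tau\log(1/\tau))$. For each $b$, the function $a\mapsto-\log_2\mathrm{Ber}_a(b)$ is convex. Jensen's inequality now gives, for large $k$,
$$\mathrm{KL}(w\,\|\,\mathrm{Ber}_{\bar a})\le D+O(\tau\log(1/\tau))<1.\tag{8}$$

*Step 6: parity.* The law $w$ is supported on vectors of odd parity. Under $\mathrm{Ber}_a$, odd parity has probability $\frac12\big(1-\prod_j(1-2a_j)\big)$. Consequently,
$$\textstyle\prod_j(1-2a_j)\ge0\quad\Longrightarrow\quad\mathrm{KL}(w\,\|\,\mathrm{Ber}_a)\ge1.\tag{9}$$
By (8) and (9), some $\bar a_j$ exceeds $1/2$.

Next, $\bar a_j$ and $w_j$ lie strictly on the same side of $1/2$ for every $j$. Indeed, $\mathrm{KL}(w\|\mathrm{Ber}_a)$ is convex in $a_j$ and minimal at $a_j=w_j$. If $1/2$ lay weakly between $\bar a_j$ and $w_j$, replacing $\bar a_j$ by $1/2$ would not increase the divergence. This would contradict (8) and (9).

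Since $\sum_jw_j=1$, claim (3) follows. Under the hypothesis of (ii) we have $w_1\ge2/3$, and hence $W(S_1)>1/2$.

*Step 7: from blocks to coordinates.* We use the standard three-part characterization of ultrafilters [16]. Call $S$ *large* if $W(S)>1/2$. By (3), $[d]$ is large. Take a minimal large set $S$. The partition $(S,\emptyset,S^c)$ shows that $S^c$ is not large. If $S$ split into two nonempty parts, (3) would make one of them large. Thus $S$ is a singleton. By (3), two different singletons cannot both be large. This proves (i), and (ii) follows from Step 6. ∎

### A1.2 Proof of Theorem 1

Take $k$ as in Lemma 2 and $K=1+\lceil\log_2(1/\varepsilon)\rceil$. Define sites $y_\ell=(10\ell,0,\dots,0)$ for $\ell\in[K]$. The first $T_0=KN^2$ domains are the translates of the line family to the $K$ sites.

For $\omega\in\{1,2\}^K$, define a diffeomorphism $g_\omega$ that acts only on the first two coordinates. Around each site with $\omega_\ell=2$, it rotates the circle of radius $\varrho$ by an angle $\vartheta(\varrho)$. Here $\vartheta$ is smooth, equals $\pi/2$ for $\varrho\le2$, and vanishes for $\varrho\ge3$. Elsewhere $g_\omega$ is the identity.

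A quarter turn preserves product measures. So the same first $T_0$ domains arise from every $g_\omega$, with independent sources that have smooth densities. At site $\ell$, the cell is a function of the source $z_{\omega_\ell}$.

Complete stream $\omega$ with the images under $g_\omega$ of
$$\mathcal N(0,\mathrm{Id}),\qquad\mathcal N(e_i,\mathrm{Id}),\qquad\mathcal N(0,\mathrm{Id}+e_ie_i^\top),\qquad i\in[n].$$
Up to constants, their log-ratios against the first are $z_i$ and $z_i^2/4$. The corresponding derivative vectors are linearly independent everywhere, so the stream is sufficient.

Fix the learner's seed. Suppose that on stream $\omega$ the run identifies the sources and has $\mathsf F\le1-\varepsilon$. By Lemma 2, each site $\ell$ has a unique owner $o_\ell(t)$ at every $t\in[T_0,T]$. By lower semicontinuity of (2), the sets $\{t:o_\ell(t)=j\}$ are relatively open. They partition an interval, so $o_\ell$ is constant. Injective Borel functions have Borel left inverses, so Lemma 2(ii) applies at time $T$ and gives
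$$o_\ell(T_0)=o_\ell(T)=\sigma(\omega_\ell).$$

The priors at time $T_0$ do not depend on $\omega$. Since $\sigma$ is injective, the owners at that time determine which entries of $\omega$ are equal. Hence at most two values of $\omega$ succeed for each seed. Averaging over seeds, some $\omega$ has success probability at most $2^{1-K}\le\varepsilon$. ∎

*Proof of Remark 1.* The argument used only weak continuity of the priors. If the encoder is weakly continuous, replace each $\pi_{u,j}$ by the law of $\hat z_j$ under $P_u$ and $q$. These laws are weakly continuous, and by the chain rule the replacement cannot increase (1).

For positive densities, run the construction with $\varepsilon/2$. In the first $T_0$ domains, mix each source density with a standard Gaussian of weight $\eta$. Each domain becomes $\lambda P_u+(1-\lambda)P_u'$ with $\lambda=(1-\eta)^n$. Its samples can be coupled with samples from $P_u$, which does not depend on $\omega$. The total failure probability of the coupling is at most $mT_0(1-\lambda)$. Moreover,
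$$\mathrm{KL}\big(\lambda Q+(1-\lambda)Q'\,\|\,\cdot\,\big)\ge\lambda\,\mathrm{KL}(Q\,\|\,\cdot\,)-H(\lambda),$$
where $H$ is the binary entropy. For small $\eta$, a loss of at most $1-\varepsilon$ on a new domain thus implies a loss of at most $1-\varepsilon/2$ on $P_u$. Almost sure identification also passes to $P_u$. The preceding argument applies, and the success probability is at most $\varepsilon$ for small $\eta$. ∎

### A1.3 Proof of Theorem 2

Write $Q=(0,1)^n$ and $\Omega=(0,2)^n$. We use a noncompact form of Moser's theorem.

**Lemma 3** (special case of [17, Theorem 1.1]). *Let $\mu^s$, $s\in[0,1]$, be smooth positive probability densities on $Q$, continuous in $s$ for $C^\infty$ convergence on compact sets. There is a path of diffeomorphisms $\chi^s$ of $Q$ such that $\chi^s_\#\mu^s$ is uniform, and $\chi^s=\mathrm{id}$ whenever $\mu^s$ is uniform.*

The continuity at the ends required in [17] is automatic here, because $s\mapsto\mu^s$ is $L^1$-continuous by Scheffé's lemma.

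The next lemma is a version, with control along the whole path, of the classical approximation of cube permutations by diffeomorphisms [18, 19]. A *labeling* is a measurable map from $\Omega$ to a fixed finite set. Put $\Delta(\kappa,\kappa')=\mathrm{vol}\{\kappa\ne\kappa'\}$.

**Lemma 4.** *Let $\kappa_t$, $t\in[t_0,t_*]$, be a $\Delta$-continuous path of labelings in which each label has constant volume. For every $\eta>0$ there is a path of volume-preserving diffeomorphisms $\phi_t$ of $\Omega$ with $\phi_{t_0}=\mathrm{id}$ and $\Delta(\kappa_{t_0}\circ\phi_t^{-1},\kappa_t)\le\eta$ for all $t$.*

*Proof.* We first exchange two adjacent cubes. Their union is the product of a planar rectangle, centered at $y=0$, and a cube with coordinates $y'$. Take a planar norm, smooth away from $0$, whose unit ball lies inside the rectangle and nearly fills it.

The Hamiltonian vector field of $\|y\|^2$ is odd and homogeneous of degree one. All its nonzero orbits therefore have the same period, and its half-period map is $y\mapsto-y$. Multiply the field by a smooth cutoff that depends only on $(\|y\|,y')$, vanishes near $y=0$ and near the boundary, and equals one on most of the box. The result is smooth and divergence-free. Its flow is supported in the two cubes and exchanges them up to arbitrarily small volume.

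Now put $\gamma=\eta/7$. Choose times $t_0<\dots<t_m=t_*$ with $\Delta(\kappa_t,\kappa_{t_i})\le\gamma$ on $[t_i,t_{i+1}]$. Divide $\Omega$ into $L^n$ equal cubes. For large $L$, there are labelings $\lambda_i$, constant on cubes, that satisfy $\Delta(\lambda_i,\kappa_{t_i})\le\gamma$ and have the same label counts. To obtain them, approximate much more closely than $\gamma$ and then relabel a few cubes to equalize the counts.

The labelings $\lambda_i$ and $\lambda_{i+1}$ differ on volume at most $3\gamma$. One is obtained from the other by transpositions of the cubes where they differ. Each transposition is a product of adjacent transpositions along a chain of at most $nL$ cubes. Since $n\ge2$, such a chain has volume at most $2^nnL^{1-n}\le\gamma$ for large $L$. Throughout this process, the labeling agrees with $\lambda_i$ outside the differing cubes and the current chain.

During $[t_i,t_{i+1}]$, perform these adjacent transpositions one after another with the flows above. Choose the exchange errors, summed over all $i$, to be at most $\gamma$. Volume-preserving maps preserve $\Delta$, so the errors at most add. Thus $\Delta(\lambda_0\circ\phi_t^{-1},\lambda_i)\le5\gamma$ on $[t_i,t_{i+1}]$. Passing from $\lambda_0$ to $\kappa_{t_0}$ and from $\lambda_i$ to $\kappa_t$ adds at most $3\gamma$. The total is at most $8\eta/7$, which suffices because $\eta$ is arbitrary. ∎

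*Proof of Theorem 2.* Coordinatewise increasing diffeomorphisms preserve total correlation, and those of $\mathbb R^n$ form a convex set. We may therefore compose $f^0$ and $f^1$ with any such maps onto $\Omega$, and join the results through diffeomorphisms $\mathbb R^n\to\Omega$.

*Step 1: a path with bounded densities.* Fix $i\in\{0,1\}$. Each $f^i_\#P_u$ is a product with a smooth density, so its marginals have smooth densities. For each coordinate, average these marginals over $u$ and mix the average equally with a standard Gaussian. Transform the coordinate by the distribution function of this mixture. We obtain a diffeomorphism $\tilde f^i:\mathbb R^n\to Q$ such that every $\tilde f^i_\#P_u$ is a product with density at most $b=(2T)^n$.

Let $\nu^i$ be the image of the uniform law under $(\tilde f^i)^{-1}$, and put $\nu^s=(1-s)\nu^0+s\nu^1$. Then $P_u\le b\,\nu^s$ for all $s$ and $u$.

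The orientation-preserving diffeomorphisms of $\mathbb R^n$ form a path-connected group. So some path $\psi^s:\mathbb R^n\to Q$ joins $\tilde f^0$ to $\tilde f^1$. Apply Lemma 3 to $\psi^s_\#\nu^s$ and put $\tilde f^s=\chi^s\circ\psi^s$. The endpoints are unchanged. The densities $p^s_u$ of $\tilde f^s_\#P_u$ are at most $b$ and are $L^1$-continuous in $s$. Extend them by zero to $\Omega$.

*Step 2: discretization.* On probability densities on $\Omega$ bounded by $b$, total correlation is uniformly continuous in $L^1$. This holds because it is a difference of entropies of bounded densities on bounded sets. Choose $\eta\in(0,1)$ so that an $L^1$ error of $(2nb+b+1)\eta$ changes it by at most $\varepsilon$.

Let $\Sigma:Q\to\Omega$ apply to each coordinate a diffeomorphism $(0,1)\to(0,2)$ that is the identity on $(0,1-\eta)$ and has derivative at least one. Then $\Sigma_\#p^s_u\le b$ and $\|\Sigma_\#p^s_u-p^s_u\|_1\le2nb\eta$.

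The family $\{p_u^s\}$ is compact in $L^1$. Hence, for some $M$, averaging over the $M^n$ grid cubes of $Q$ changes each member by at most $\eta$. Label these cubes by $c\in\{0,\dots,M-1\}^n$, and give $\Omega\setminus Q$ the label $*$. Let $\theta_u^s(c)$ be the average of $p^s_u$ on cube $c$, and let $\theta^s_u(*)=0$. For $s\in\{0,1\}$, the function $\theta^s_u$ factorizes over $c_1,\dots,c_n$.

*Step 3: folding.* For $j\in[n]$, define a labeling $\kappa_j$ that equals $*$ outside $Q$. Inside $Q$, it reads $c_1,\dots,c_j$ from the first $j$ base-$M$ digits of $z_1$. For $i>j$, it reads $c_i$ from the first digit of $z_i$. Thus $\kappa_1$ is the grid labeling, and each label $c$ always has volume $M^{-n}$.

If $\theta$ factorizes, every $\theta\circ\kappa_j$ is a product density. For arbitrary $\theta$, the density $\theta\circ\kappa_n$ is a product, since on $Q$ it depends only on $z_1$.

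For $j\ge2$ and $t\in(0,1)$, define $\kappa_{j-1+t}$ by rescaling coordinates $1$ and $j$ only:

- Place a copy of $\kappa_j|_Q$ over the square $(z_1,z_j)\in(0,\sqrt t)^2$.
- Place a copy of $\kappa_{j-1}|_Q$ over the square $(z_1,z_j)\in(\sqrt t,\ \sqrt t+\sqrt{1-t})^2$.
- Use the label $*$ elsewhere.

This gives a $\Delta$-continuous path on $[1,n]$ with constant label volumes.

If $\theta$ factorizes, then $\theta\circ\kappa_{j-1+t}$ is a mixture of two product densities with weights $t$ and $1-t$. Their factors agree outside coordinates $1$ and $j$. These two coordinates are independent given the mixture component, so
$$\mathrm{TC}(\theta\circ\kappa_{j-1+t})=I(z_1;z_j)\le H(t)\le1.\tag{10}$$

*Step 4: the path.* Apply Lemma 4 to $(\kappa_t)_{t\in[1,n]}$ and put $f^{s,t}=\phi_t\circ\Sigma\circ\tilde f^s$. The density of $f^{s,t}_\#P_u$ is at most $b$. It lies within $(2nb+b+1)\eta$ in $L^1$ of the probability density $\theta^s_u\circ\kappa_t$, which is also at most $b$.

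Move $(s,t)$ along the three segments
$$(0,1)\to(0,n)\to(1,n)\to(1,1).$$
On the first and third, the total correlation is at most $1+\varepsilon$ by (10). On the second, it is at most $\varepsilon$. The endpoints are coordinatewise increasing transformations of $f^0$ and $f^1$. ∎

### A1.4 Proof of Theorem 3

We use the Hellinger transform [20], together with the classical idea of studying the factors of a distribution through the zeros of a transform [21]. For probability measures $\mu,\nu$, identified with their densities against a dominating measure, put
$$\mathcal H_{\mu,\nu}(\alpha)=\int\mu^{1-\alpha}\nu^\alpha,\qquad0<a=\operatorname{Re}\alpha<1.$$
This function is holomorphic and multiplicative over products. It is unchanged by an injective Borel map, and by adjoining the same Markov kernel to both measures.

For $s,t\ge0$ we have $|s^\alpha-t^\alpha|\le\frac{|\alpha|}a|s-t|^a$. Hölder's inequality therefore gives
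$$|\mathcal H_{\mu,\nu}(\alpha)-\mathcal H_{\mu',\nu'}(\alpha)|\le\frac{|\alpha|}{a}\|\nu-\nu'\|_1^a+\frac{|1-\alpha|}{1-a}\|\mu-\mu'\|_1^{1-a}.\tag{11}$$

For two domains $u,v$, write $\mathcal H=\mathcal H_{P_u,P_v}$ and $\mathcal H^t_j=\mathcal H_{\pi^t_{u,j},\pi^t_{v,j}}$. In (1), the pair of encoder-side joint laws has transform $\mathcal H$. The pair of decoder-side joint laws has transform $\prod_j\mathcal H^t_j$.

*Proof of (a).* Let $m$ be the density of $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$. In domains 1 and 2, let the coordinates of $x$ be independent, with $x_3,\dots,x_n$ standard Gaussian. Give $x_1$ and $x_2$ densities proportional to $e^{-x_i}m(x_i)$ in domain 1, and to $e^{x_i}m(x_i)$ in domain 2. Then $\mathcal H=\mathcal H_0^2$, where
$$\mathcal H_0(\alpha)=\frac{e^{(2\alpha-1)^2/2}\cosh(2\alpha-1)}{e^{1/2}\cosh1}.$$
Let $\Gamma$ be the circle of radius $1/4$ about $\frac12+\frac{\pi}4\mathrm i$. The function $\mathcal H_0$ has one simple zero inside $\Gamma$ and none on it.

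These two domains have two explanations.

- In stream A, the sources are $z=x$. Both $z_1$ and $z_2$ have transform $\mathcal H_0$.
- In stream B, the sources are $z_1=x_1+x_2$, $z_2=\Phi^{-1}\big(G(x_1\mid x_1+x_2)\big)$, and $z_i=x_i$ for $i\ge3$.

Here $\Phi$ is the standard normal distribution function, and $G(\cdot\mid s)$ is the distribution function with density proportional to $m(\cdot)\,m(s-\cdot)$. This is the conditional law of $x_1$ given $x_1+x_2=s$ in both domains. The map $x\mapsto z$ in B is a smooth diffeomorphism. Its coordinates are independent, $z_2$ is standard Gaussian in both domains, and $z_1$ has transform $\mathcal H_0^2$.

Complete each stream with $2n-1$ domains. They are obtained by tilting domain 1 by $e^{z_i}$ for $2\le i\le n$ and by $e^{-z_i^2}$ for $1\le i\le n$, in that stream's own sources. All source densities are finite Gaussian mixtures. Modulo constants, the $2n$ log-ratios against domain 1 span all the $z_i$ and $z_i^2$. So both streams are sufficient.

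Suppose that $\mathsf F\le c$. By Pinsker's inequality, the two joint laws in (1) are within $\sqrt{2c}$ in $L^1$. For a small absolute constant $c$, inequality (11) gives
$$\Big|\prod_j\mathcal H^t_j-\mathcal H_0^2\Big|<|\mathcal H_0^2|\quad\text{on }\Gamma,\qquad\text{for all }t\ge2.$$
Thus no $\mathcal H^t_j$ vanishes on $\Gamma$. Let $N_j$ be its number of zeros inside $\Gamma$. By (11) and the argument principle, $N_j$ does not depend on $t$. By Rouché's theorem, $\sum_jN_j=2$.

Suppose also that the run identifies the sources. At time $T$, the laws of $\hat z_{\sigma(i)}$ in domains 1 and 2 have the same transform as those of $z_i$. They are within $\sqrt{2c}$ of the corresponding priors. After decreasing $c$ if necessary, Rouché's theorem gives $N_{\sigma(1)}=N_{\sigma(2)}=1$ in stream A, and $N_{\sigma(1)}=2$ in stream B.

These two outcomes are incompatible. For a fixed seed, the numbers $N_j$ are determined at time 2, when the streams still agree. Each seed therefore succeeds on at most one stream. ∎

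*Proof of (b).* At zero loss, $\pi_u$ and $\pi_v$ are the images of $P_u$ and $P_v$ under the encoder. Hence $R^{-1}\pi_{u,j}\le\pi_{v,j}\le R\pi_{u,j}$. Each $\mathcal H^t_j$ thus extends to an entire function with $|\mathcal H_j^t(\alpha)|\le R^{|\operatorname{Re}\alpha|}$, and $\prod_j\mathcal H^t_j=\mathcal H$ on $\mathbb C$.

By (11) and Vitali's theorem, $t\mapsto\mathcal H_j^t$ is continuous for locally uniform convergence on $\mathbb C$. Its zeros lie in the fixed discrete zero set of $\mathcal H$. By the argument principle, their multiplicities are constant in $t$.

Hadamard's factorization theorem now gives $\mathcal H^t_j(\alpha)=e^{A\alpha+B}\,\mathcal H^{t'}_j(\alpha)$ for any two times $t,t'$. Both functions are positive on the real line and equal one at $0$ and $1$, so they coincide. They are the moment generating functions of $\ln(d\pi_{v,j}/d\pi_{u,j})$ under $\pi_{u,j}$, which proves the claim. ∎

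### A1.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Use the sites, mixing functions and final Gaussian domains of Appendix A1.2. Replace the line family at site $\ell$ by a single domain, the law of
$$X=y_\ell+(\delta\xi_1,\delta^2\xi_2,\dots,\delta^2\xi_n),$$
where the $\xi_i$ are independent with density $\beta$.

We claim that, for small $\delta$, every $f\in\mathcal F$ with $\mathrm{TC}(f(X))\le B$ has $\partial_1f(y_\ell)$ within $30^\circ$ of a coordinate axis. Otherwise, compactness gives counterexamples $f_m\to f\in\mathcal F$ with $\delta_m\to0$. The nonzero vector $a=\partial_1f(y_\ell)$ then has at least two nonzero entries. Moreover,
$$\big(f_m(X)-f_m(y_\ell)\big)/\delta_m\to\xi_1a\quad\text{in law}.$$
The limit has infinite total correlation. This contradicts the lower semicontinuity of total correlation under weak convergence.

Call this axis the owner of site $\ell$. The cones about different axes are disjoint, so the owner is constant along a continuous run with $\mathsf F\le B$. If the run identifies the sources, continuity shows that coordinate $\sigma(i)$ of the final flow depends only on $z_i$. The final owner is then $\sigma(\omega_\ell)$. The counting argument of Appendix A1.2 completes the proof. ∎

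*Proof of Proposition 2.* Write the latent vector as $(a,b)\in\mathbb R^n\times\mathbb R^n$, and choose solutions $f_u$ as in Section 3.3. Suppose that at time $u-1$ the decoder outputs $f_{u-1}^{-1}(a)$. In each completed domain $v$, let $a$ have prior $(f_{u-1})_\#P_v$ and let $b$ be standard Gaussian. When domain $u$ arrives, proceed in three phases.

1. Move each marginal prior of $b$ linearly to the corresponding marginal of $(f_u)_\#P_v$.
2. Let the decoder output $f_u^{-1}(b)$ with probability $s$ and $f_{u-1}^{-1}(a)$ otherwise. Increase $s$ from $0$ to $1$.
3. Move each marginal prior of $a$ linearly to a standard Gaussian.

The two blocks have now exchanged roles, and we give domain $u$ the prior $\mathcal N(0,\mathrm{Id})\otimes(f_u)_\#P_u$. Throughout, the model generates exactly $P_v$ in each completed domain. Taking the exact posterior as the encoder of domain $v$ makes (1) zero. On a sufficient stream, the final model identifies the sources by Lemma 1. ∎
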